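# Minimax Last-Iterate Convergence in Two-Player Zero-Sum Linear Mixture Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider self-play in episodic zero-sum Markov games whose transition kernel is linear in $d$ known features. Let $H$ be the horizon and $N$ the number of action pairs. The best known bound on the duality gap summed over $K$ episodes has leading term $\tilde O(\sqrt{d\max\{d,H\}H^3K})$. We replace $\max\{d,H\}$ by $m=\min\{d,H\log_2N\}$, and we bound each term of the sum. From a fixed initial state, with high probability, the policies that our algorithm executes in *every* episode $k$ have duality gap $\tilde O(\sqrt{dmH^3/k}+d^2H^2/k)$. The players use independent history-dependent policies, with no communication or shared randomness. A lower bound shows that the leading term is optimal up to logarithmic factors. For Markov policies and arbitrary initial states, we also obtain regret $\tilde O(d\sqrt{H^3K})$ with no additive term, both in self-play and against an arbitrary opponent.

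## 1 Introduction

Self-play is a standard way to train agents for competitive tasks, and the zero-sum Markov game (Shapley, 1953) is its basic model. A learner controls both players of an unknown game. In each episode it pays the duality gap of the policies it executes, and the total payment is its regret.

For large state spaces, Chen, Zhou and Gu (2022) introduced linear mixture Markov games. Over $K$ episodes their algorithm Nash-UCRL has regret
$$\tilde O\Big(\sqrt{d\max\{d,H\}H^3K}+d^2H^3+d^3H^2\Big).\tag{1.1}$$
They also gave a lower bound $\Omega(d\sqrt{H^3K})$, which matches (1.1) when $d\ge H$ and $K\ge d^4H$.

Two issues remain. First, a regret bound allows very poor play in arbitrarily late episodes. Optimistic methods are exposed to this, since a small update can move their equilibrium onto unexplored actions (Li, Di, Zhao and Gu, 2026). Second, the lower bound uses exponentially many actions in $d$, so it does not determine the rate for smaller action sets. We therefore ask:

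> *Can self-play be close to equilibrium in every episode, at the rate that is optimal for the given dimension, horizon and action sets?*

We show that it can. Put $m=\min\{d,H\log_2N\}$. Our contributions are as follows.

- We give an algorithm, Nash-Cert, whose duality gap is $\tilde O(\sqrt{dmH^3/k}+d^2H^2/k)$ in all episodes $k$ simultaneously. Its regret is therefore $\tilde O(\sqrt{dmH^3K}+d^2H^2)$. For fixed $H$ and $N$, the leading term grows as $\sqrt d$, against $d$ in (1.1).
- We prove a per-episode lower bound that matches the leading term for all sizes of the action sets.
- In the exact protocol of Nash-UCRL, we improve (1.1) to $\tilde O(d\sqrt{H^3K})$ for all $d,H,K$. A single player attains the same bound, relative to the game value, against any opponent whose actions it observes. Under this feedback, that answers the question of Chen, Zhou and Gu on decentralized learning.

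Nash-Cert assumes a fixed initial state and uses history-dependent policies. The third result needs neither. Our guarantees are statistical, and Nash-Cert is not computationally efficient.

**Notation.** We write $\|x\|_\Lambda^2=x^\top\Lambda x$, and $\Delta(\mathcal S)$ for the distributions on $\mathcal S$. The symbols $C$ and $c$ denote positive absolute constants, and $\tilde O$ omits logarithmic factors.

## 2 Related Work

**Markov games with linear structure.** Optimistic equilibrium planning is due to Bai and Jin (2020) and Xie et al. (2020). Li, Zhou, Gu and Jordan (2022) extended Nash-UCRL to kernels. Li, Di, Zhao and Gu (2026) obtained regret $\tilde O(d\sqrt{H^3K}+d^6H^5)$ for linear Markov games, a different model, and their comparison table still gives (1.1) for mixtures. Qiao and Wang (2024) used policy elimination to limit the number of batches in tabular self-play.

**Last-iterate guarantees.** Liu, Li, Wang and Yang (2024) formulated the every-episode guarantee for bandits and tabular MDPs, and obtained it by elimination. For matrix games with observed opponent actions, Hait, Li, Luo and Zhang (2026) proved a $k^{-1/2}$ rate. With hidden actions, Cai et al. (2023) proved slower rates for irreducible Markov games, and Fiegel et al. (2025) showed that uncoupled players cannot reach $k^{-1/2}$. We observe both actions and assume no irreducibility.

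**Linear bandits and linear mixture MDPs.** Auer (2002) and Chu et al. (2011) obtained $\sqrt d$ regret for finitely many arms by keeping the design independent of the noise. We use the same principle. Our estimator combines regression on next-state indicators (Li, Zhao and Zhou, 2024) with weights that reflect variance and uncertainty (Zhou, Gu and Szepesvári, 2021; Zhou and Gu, 2022). Zhou and Gu removed the large additive terms for time-homogeneous MDPs. Our simulation lemma is close to the Hellinger-distance analysis of Wang et al. (2024).

## 3 Preliminaries

**The game.** The state space $\mathcal S$ is countable, the action sets are finite, and $N=|\mathcal A_{\max}||\mathcal A_{\min}|\ge2$. Write $z=(s,a,b)$. At step $h\le H$ the players move simultaneously. The max-player receives a known reward $r_h(z_h)\in[-1,1]$, and $s_{h+1}\sim\mathbb P_h(\cdot|z_h)$. Both players see all states and actions. Unless stated otherwise, every episode starts at the same state $s_1$.

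**Linear mixture structure.** Following Chen, Zhou and Gu, we assume $\mathbb P_h(s'|z)=\langle\phi(s'|z),\theta_h^*\rangle$ with $\|\theta_h^*\|_2\le B$. The bound $B$ and the features $\phi\in\mathbb R^d$ are known, and $\|\sum_{s'}\phi(s'|z)V(s')\|_2\le1$ for all $V:\mathcal S\to[-1,1]$. Taking $V$ to be a sign pattern gives
$$\sum_{s'}|\langle\phi(s'|z),v\rangle|\le\|v\|_2\qquad\text{for all }v\in\mathbb R^d.\tag{3.1}$$
In particular $B\ge1$ and $\sum_{s'}\|\phi(s'|z)\|_2\le d$.

**Policies.** A policy of the max-player draws $a_h\sim\pi_h(\cdot|z_{1:h-1},s_h)$. A policy $\nu$ of the min-player is defined likewise, and the two randomize independently. We write $\mathbb E_p^{\pi,\nu}$ for expectation under kernels $p=(p_h)$.

We identify $\pi$ with its realization plan, the family of products $\prod_{i\le h}\pi_i(a_i|z_{1:i-1},s_i)$ (von Stengel, 1996). Realization plans form a convex set that is compact under pointwise convergence. The midpoint $(\pi+\pi')/2$ is played by privately choosing one of the two policies at the start of the episode.

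For bounded $F(z_{1:H})$, the map $(\pi,\nu)\mapsto\mathbb E_p^{\pi,\nu}F$ is affine in each argument. It is jointly continuous by dominated convergence, because the weights $\prod_{h<H}p_h(s_{h+1}|z_h)$ sum to $N^H$ over all trajectories.

**Learning objective.** Let $V^{\pi,\nu}$ be the expected return and $V^*$ the value of the game. Define
$$\mathrm{Gap}(\pi,\nu)=\max_{\pi'}V^{\pi',\nu}-\min_{\nu'}V^{\pi,\nu'},\qquad \mathrm{Regret}(K)=\sum_{k\le K}\mathrm{Gap}(\pi^k,\nu^k),$$
where $(\pi^k,\nu^k)$ is executed in episode $k$. Best responses range over all policies. For Markov pairs this is the usual duality gap, and a pair with gap zero exists by backward induction.

We use the normalized quantities
$$R=\frac{H+\sum_hr_h(z_h)}{2H}\in[0,1],\qquad f(\pi,\nu)=\mathbb E_{\mathbb P}^{\pi,\nu}R,\qquad \mathrm{gap}=\frac{\mathrm{Gap}}{2H}\in[0,1].$$

## 4 Algorithm

Nash-Cert runs in phases. Phase $\ell$ plays only pairs already certified to have normalized gap at most $\epsilon_\ell=2^{1-\ell}$, and it continues until all those pairs are well explored. For $\delta\in(0,1)$, set
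$$\iota_\ell=2\log\frac{2^{37}4^\ell BHd^2}{\delta},\qquad \omega_\ell=2^{-20}\min\Big\{\frac{d\epsilon_\ell^2}{m},\epsilon_\ell\Big\},\qquad n_\ell=\Big\lceil\frac{2^{17}Hd^2\iota_\ell^3}{\omega_\ell}\Big\rceil .$$

**Algorithm 1 (Nash-Cert).** Let $\Pi_1$ be the set of all policy pairs. For $\ell=1,2,\dots$:

1. Reset all regression statistics and set $\iota=\iota_\ell$.
2. While some $(\pi,\nu)\in\Pi_\ell$ has $\overline W(\pi,\nu)>\omega_\ell$, play one *round*:
   - Execute such a pair for two episodes.
   - Add the first episode to the design statistics and the second to the held-out statistics. Both updates use the weights in force at the start of the round.
3. Compute $\hat f_\ell$, $u_\ell$ and $G_\ell$ from (4.4) and (4.5). Set $\Pi_{\ell+1}=\{(\pi,\nu):G_\ell(\pi,\nu)\le\epsilon_{\ell+1}\}$.

The algorithm *aborts* if $\Pi_\ell$ or a set in (4.2) is empty, or if phase $\ell$ reaches $n_\ell$ rounds. Play is arbitrary after an abort. All selections follow a fixed deterministic rule, so each player can run its own copy on the public history.

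We now describe the three components.

**Weighted regression on next states.** Each step $h$ has its own estimator, and we omit $h$ from the notation. The design statistics start at $\Lambda=B^{-2}I$ and $\zeta=0$, and $\hat\theta=\Lambda^{-1}\zeta$. With $\beta=20\iota\sqrt d$, define
$$\rho(s'|z)=\beta\|\phi(s'|z)\|_{\Lambda^{-1}},\qquad q(s'|z)=\max\{\langle\phi(s'|z),\hat\theta\rangle,0\}+\rho(s'|z),$$
$$J(z)=\sum_{s'}\frac{\phi(s'|z)\phi(s'|z)^\top}{q(s'|z)},\qquad w(z)=\sum_{s'}\frac{\rho(s'|z)^2}{q(s'|z)}=\beta^2\operatorname{tr}(\Lambda^{-1}J(z)).$$
Sums omit states with $\phi(s'|z)=0$. They converge because $q\ge\rho$ and $\rho$ is summable. A transition $(z,s')$ adds $A(z)$ to $\Lambda$ and $y(z,s')$ to $\zeta$, where
$$A(z)=\frac{J(z)}{\max\{1,w(z)\}},\qquad y(z,s')=\frac{\phi(s'|z)}{q(s'|z)\max\{1,w(z)\}}.\tag{4.1}$$

The confidence set at $z$ and its associated norm are
$$\mathcal P(z)=\{p\in\Delta(\mathcal S):q(\cdot|z)-2\rho(\cdot|z)\le p\le q(\cdot|z)\},\qquad \|v\|_z^2=\sum_{s'}\frac{v(s')^2}{q(s'|z)}.\tag{4.2}$$
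Any two members of $\mathcal P(z)$ satisfy
$$\|p-p'\|_z^2\le4w(z).\tag{4.3}$$
Select any $\overline P_h(\cdot|z)\in\mathcal P_h(z)$. The uncertainty of a trajectory and of a policy pair are
$$X=\min\Big\{1,\sum_hw_h(z_h)\Big\},\qquad \overline W(\pi,\nu)=\mathbb E_{\overline P}^{\pi,\nu}X .$$

**Held-out evaluation.** The held-out statistics $(\Lambda',\zeta')$ have the same initial values and the same update (4.1). Their weights $q$ and $w$ come from the *design* statistics. Held-out episodes thus affect no decision within their own phase.

At the end of the phase put $\tilde\theta=\Lambda'^{-1}\zeta'$. Let $\tilde P(\cdot|z)$ be the $\|\cdot\|_z$-projection of $\langle\phi(\cdot|z),\tilde\theta\rangle$ onto $\mathcal P(z)$. This set is convex, and it is closed because $q$ is summable. With $\overline W_\ell$ the final value of $\overline W$, define
$$\hat f_\ell(\pi,\nu)=\mathbb E_{\tilde P}^{\pi,\nu}R,\qquad u_\ell=14\sqrt{\frac md\,\overline W_\ell}+504\,\overline W_\ell+He^{-\iota_\ell}.\tag{4.4}$$

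**Certificates.** We intersect the intervals of all completed phases. Let $\overline f_\ell=\min_{i\le\ell}(\hat f_i+u_i)$ and $\underline f_\ell=\max_{i\le\ell}(\hat f_i-u_i)$, and put
$$G_\ell(\pi,\nu)=\max_{\pi'}\overline f_\ell(\pi',\nu)-\min_{\nu'}\underline f_\ell(\pi,\nu').\tag{4.5}$$

**Difference from previous algorithms.** In single-agent elimination, a policy is certified by playing near-optimal policies. In a game, certifying $\nu$ requires information about best responses to $\nu$, and those responses may themselves be highly exploitable. Nash-UCRL accepts an occasional large gap to obtain this information, whereas Nash-Cert may not. The main point of our analysis is that exploring the certified pairs is nevertheless enough.

## 5 Main Results

We begin with the validity of the estimates.

**Lemma 5.1.** With probability at least $1-\delta$, every phase $\ell$ that starts with $\Pi_\ell\ne\emptyset$ has these properties:

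1. $\mathbb P_h(\cdot|z)\in\mathcal P_h(z)$ for all $h$ and $z$, throughout the phase.
2. The phase ends after fewer than $n_\ell$ rounds.
3. $|\hat f_\ell-f|\le u_\ell$ for all policy pairs.

The certified set can miss some near-equilibria, even exact ones. The next lemma shows that each of them still appears with weight one half in a certified pair.

**Lemma 5.2.** On the event of Lemma 5.1, the algorithm never aborts, and for every $\ell$:

1. Every pair in $\Pi_\ell$ has $\mathrm{gap}\le\epsilon_\ell$.
2. If $\mathrm{gap}(\pi,\nu)\le\epsilon_\ell$, then $\big(\frac{\pi+\pi'}2,\frac{\nu+\nu'}2\big)\in\Pi_\ell$ for some $\pi',\nu'$.

These lemmas lead to our main theorem.

**Theorem 5.3 (Last-iterate upper bound).** Let $m=\min\{d,H\log_2N\}$ and $L_k=\log(2kdHB/\delta)$. With probability at least $1-\delta$, Nash-Cert satisfies
$$\mathrm{Gap}(\pi^k,\nu^k)\le C\Bigg(\sqrt{\frac{dmH^3L_k^3}{k}}+\frac{d^2H^2L_k^3}{k}\Bigg)\qquad\text{for all }k\ge1 .$$
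On the same event, $\mathrm{Regret}(K)=\tilde O(\sqrt{dmH^3K}+d^2H^2)$ for all $K$.

**Remark 5.4.** The leading term improves on (1.1) by the factor $\sqrt{\max\{d,H\}/m}$, and the additive term by $d+H$. Since $\mathrm{Gap}\le2H$ and $\min\{1,x\}\le\sqrt x$, the gap is also $\tilde O(d\sqrt{H^3/k})$ for every $k$. For every $\epsilon$, all episodes after the first $\tilde O(dmH^3/\epsilon^2+d^2H^2/\epsilon)$ are played at an $\epsilon$-equilibrium.

The following lower bound also applies to centralized algorithms.

**Theorem 5.5 (Lower bound).** Let $d\ge2$, $H\ge4$, $B\ge2$ and $K\ge1$, and fix action sets with $N\ge2$. There is a distribution over linear mixture games, with common features, rewards and initial state, such that every algorithm satisfies
$$\mathbb E\,\mathrm{Gap}(\pi^k,\nu^k)\ge c\min\Big\{\sqrt{dmH^3/K},\ H\sqrt{m/d}\Big\}\qquad\text{for all }k\le K.$$

**Remark 5.6.** For $K\ge d^3H/m$, the minimax gap in episode $K$ is therefore $\tilde\Theta(\sqrt{dmH^3/K})$, and the minimax regret is $\tilde\Theta(\sqrt{dmH^3K})$. If $m=d$, the upper and lower bounds match up to logarithms for every $K$.

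Finally, we return to the protocol of Chen, Zhou and Gu. There the learner executes a correlated Markov policy and pays the gap of its marginals at the current initial state.

**Theorem 5.7 (Markov play).** Let the initial states be chosen adaptively, and put $\iota=\log(4H(1+BK)/\delta)$.

1. A self-play algorithm with Markov policies satisfies $\sum_{k\le K}\mathrm{Gap}(\pi^k,\nu^k)^2\le Cd^2H^3\iota^3$ with probability at least $1-\delta$. Hence $\mathrm{Regret}(K)\le Cd\sqrt{H^3K\iota^3}$.
2. A Markov algorithm for the max-player alone satisfies $\sum_{k\le K}(V^*-V^{\pi^k,\nu^k})(s_1^k)\le Cd\sqrt{H^3K\iota^3}$ with probability at least $1-\delta$, against any adaptive opponent.

Appendix C gives both algorithms.

## 6 Conclusions and Future Work

From a fixed initial state, independent players can attain the minimax duality gap in every episode of a linear mixture game. After the first $d^3H/m$ episodes this gap is $\tilde\Theta(\sqrt{dmH^3/k})$.

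Three questions remain open here. We do not know whether Theorem 5.3 can be attained with Markov policies, whether it can be attained in polynomial time, or whether the term $d^2H^2/k$ is needed when $m\ll d$.

## References

- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs.
- Bai, Jin (2020). Provable self-play algorithms for competitive reinforcement learning.
- Cai, Luo, Wei, Zheng (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback.
- Chen, Zhou, Gu (2022). Almost optimal algorithms for two-player zero-sum linear mixture Markov games. arXiv:2102.07404.
- Chu, Li, Reyzin, Schapire (2011). Contextual bandits with linear payoff functions.
- Fan (1952). Fixed-point and minimax theorems in locally convex topological linear spaces.
- Fiegel, Ménard, Kozuno, Valko, Perchet (2025). The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback.
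- Glicksberg (1952). A further generalization of the Kakutani fixed point theorem.
- Hait, Li, Luo, Zhang (2026). Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions.
- Jaksch, Ortner, Auer (2010). Near-optimal regret bounds for reinforcement learning.
- Kearns, Mansour, Ng (1999). Approximate planning in large POMDPs via reusable trajectories.
- Li, Di, Zhao, Gu (2026). Nearly minimax optimal reinforcement learning for two-player zero-sum linear Markov games. arXiv:2612.45316.
- Li, Zhao, Zhou (2024). Improved algorithm for adversarial linear mixture MDPs with bandit feedback and unknown transition.
- Li, Zhou, Gu, Jordan (2022). Learning two-player mixture Markov games. arXiv:2208.05363.
- Liu, Li, Wang, Yang (2024). Uniform last-iterate guarantee for bandits and reinforcement learning.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces.
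- Qiao, Wang (2024). Near-optimal reinforcement learning with self-play under adaptivity constraints. arXiv:2402.01111.
- Shapley (1953). Stochastic games.
- von Stengel (1996). Efficient computation of behavior strategies.
- Wang, Zhou, Lui, Sun (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds.
- Xie, Chen, Wang, Yang (2020). Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium.
- Zhou, Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. arXiv:2205.11507.
- Zhou, Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes.

## Appendix A. Proof of Results in Section 5

### A.1 Proof of Lemma 5.1

We use four lemmas, proved in Appendix B. The first adapts an inequality of Pinelis (1994) to shrinking norms. Write $\mathbb E_{j}$ for expectation given $\mathcal F_j$.

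**Lemma A.1.** Let $\|\cdot\|_0\ge\|\cdot\|_1\ge\cdots$ be seminorms on a finite-dimensional space, given by positive semidefinite forms adapted to a filtration $(\mathcal F_j)$. Fix $\eta,x>0$. Let $\xi_j$ be martingale differences with $\|\xi_j\|_{j-1}\le1/\eta$. With probability at least $1-2e^{-x}$, for all $n$,
$$\Big\|\sum_{j\le n}\xi_j\Big\|_n\le\eta\sum_{j\le n}\mathbb E_{j-1}\|\xi_j\|_{j-1}^2+\frac x\eta .$$

For adapted $Z_j\in[0,1]$, take $\xi_j=\mathbb E_{j-1}Z_j-Z_j$ and $\eta=1/2$. With probability at least $1-2e^{-x}$, this gives
$$\sum_{j\le n}\mathbb E_{j-1}Z_j\le2\sum_{j\le n}Z_j+4x\qquad\text{for all }n.\tag{A.1}$$

In the next two lemmas, fix a step $h$ and $\iota\ge1$. The estimator runs for at most $\bar n$ rounds, where $\log(1+B\bar n)\le\iota$. Let $z_j$ be the step-$h$ design point of round $j$, and let $w_j$ be the function $w$ in force during that round.

**Lemma A.2.** For any adaptive choice of initial states and actions,
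$$\sum_j\min\{1,w_j(z_j)\}\le4d\iota\beta^2=1600d^2\iota^3 .$$
With probability at least $1-2e^{-\iota}$, we have $\mathbb P_h(\cdot|z)\in\mathcal P_h(z)$ for all $z$ at all times.

**Lemma A.3.** At the end of a phase of Algorithm 1, let
$$\mathcal B_h=\big\{z:\|\tilde P_h(\cdot|z)-\mathbb P_h(\cdot|z)\|_z^2>(4m/d)\,w_h(z)\big\}.$$
The probability that the event of Lemma A.2 holds and $\sup_{\pi,\nu}\Pr_{\mathbb P}^{\pi,\nu}(z_h\in\mathcal B_h)>e^{-\iota}$ is at most $6e^{-\iota}$.

**Lemma A.4.** Let $p,p'$ be kernels whose rows lie in the sets $\mathcal P_h(z)$, and let $0<\gamma\le4$. Suppose $\|p_h(\cdot|z)-p_h'(\cdot|z)\|_z^2\le\gamma w_h(z)$ for all $z$ outside a set $\mathcal B_h$. Fix any joint policy, possibly correlated and history-dependent, and put $W=\mathbb E_pX$. Then every $F(z_{1:H})\in[0,1]$ satisfies
$$|\mathbb E_pF-\mathbb E_{p'}F|\le\sqrt{2\gamma W}+21W+\Pr\nolimits_p(z_h\in\mathcal B_h\text{ for some }h).$$
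Moreover, $W/24\le\mathbb E_{p'}X\le24W$.

**Proof of Lemma 5.1.** Condition on the history before phase $\ell$, and write $\iota=\iota_\ell$. Since $\iota\ge54$, we have $e^{\iota/2}\ge\iota^3$. Also $n_\ell\le2^{36}4^\ell Hd^2\iota^3$. Hence $1+Bn_\ell\le e^\iota$, and Lemmas A.2 and A.3 apply with $\bar n=n_\ell$.

Let $W_j$ be the conditional expectation of $X$, under the true kernel, in the design episode of round $j$. Since $X\le\sum_h\min\{1,w_h(z_h)\}$, Lemma A.2 and (A.1) give
$$\sum_jW_j\le3204\,Hd^2\iota^3\tag{A.2}$$
with probability at least $1-2e^{-\iota}$. Together with Lemmas A.2 and A.3 for all $h$, the failure probability is at most $10He^{-\iota}\le4^{-\ell}\delta$. These probabilities sum to less than $\delta$.

Suppose none of these failures occurs. Property 1 is Lemma A.2.

By Lemma A.4 and the selection rule, every round has $W_j>\omega_\ell/24$. By (A.2), the number of rounds is at most $24\cdot3204\,Hd^2\iota^3/\omega_\ell<n_\ell$. This is Property 2.

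For Property 3, apply Lemma A.4 to $p=\mathbb P$, $p'=\tilde P$ and $F=R$, with $\gamma=4m/d$. The probability of visiting some $\mathcal B_h$ is at most $He^{-\iota}$. The same lemma with $p'=\overline P$ gives $W\le24\overline W_\ell$. Since $\sqrt{192}\le14$ and $21\cdot24=504$, the error is at most $u_\ell$. ∎

### A.2 Proof of Lemma 5.2

The key step anchors an optimistic equilibrium at an arbitrary pair. The conclusion involves only the *true* gap of that pair, so the pair need not be certified.

**Lemma A.5 (Anchoring).** Suppose $|\hat f_i-f|\le u_i$ for all $i\le\ell$, and put $U=\min_{i\le\ell}u_i$. For every $(\pi,\nu)$ there are $\pi',\nu'$ such that $\tilde\pi=\frac{\pi+\pi'}2$ and $\tilde\nu=\frac{\nu+\nu'}2$ satisfy
$$G_\ell(\tilde\pi,\tilde\nu)\le\tfrac12\,\mathrm{gap}(\pi,\nu)+8\,U(\tilde\pi,\tilde\nu).$$

**Proof of Lemma 5.2.** Both claims hold for $\ell=1$, because $\epsilon_1=1$ and $\Pi_1$ contains every pair. Suppose they hold for all $i\le\ell$.

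Applying Claim 2 to an exact equilibrium shows that $\Pi_i\neq\emptyset$. By Lemma 5.1, phases $1,\dots,\ell$ finish without an abort, and $\underline f_\ell\le f\le\overline f_\ell$. Thus $\mathrm{gap}\le G_\ell$, which is Claim 1 for $\ell+1$.

Let $i\le\ell$ and $\mathrm{gap}(\pi,\nu)\le\epsilon_i$. The midpoint pair from Claim 2 lies in $\Pi_i$, so its value of $\overline W_i$ is at most $\omega_i$. The function $\overline W_i$ is nonnegative and affine in each argument, so $\overline W_i(\pi,\nu)\le4\omega_i$. Therefore
$$u_i(\pi,\nu)\le\big(28\cdot2^{-10}+2016\cdot2^{-20}+2^{-37}\big)\epsilon_i\le\epsilon_i/32 .$$

For an arbitrary pair, take the largest $i\le\ell$ with $\mathrm{gap}\le\epsilon_i$. Then $\epsilon_i\le2\max\{\mathrm{gap},\epsilon_{\ell+1}\}$. It follows that
$$U\le\tfrac1{16}\max\{\mathrm{gap},\epsilon_{\ell+1}\}\qquad\text{for all pairs.}\tag{A.3}$$

Now let $\mathrm{gap}(\pi,\nu)\le\epsilon_{\ell+1}$. Take $(\tilde\pi,\tilde\nu)$ from Lemma A.5 and write $G=G_\ell(\tilde\pi,\tilde\nu)$. Using (A.3) and $\mathrm{gap}(\tilde\pi,\tilde\nu)\le G$, we get
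$$G\le\tfrac12\epsilon_{\ell+1}+\tfrac12\max\{G,\epsilon_{\ell+1}\}.$$
This forces $G\le\epsilon_{\ell+1}$, which is Claim 2 for $\ell+1$. ∎

### A.3 Proof of Theorem 5.3

Work on the event of Lemma 5.1. At the start of a phase $q=\rho$, so $w(z)=\beta B\sum_{s'}\|\phi(s'|z)\|_2\ge1$ and $\overline W\equiv1$. Since $\Pi_\ell\ne\emptyset$, each phase has at least one round. Thus every episode belongs to a phase.

Let episode $k$ belong to phase $\ell$. Lemma 5.2 gives $\mathrm{Gap}(\pi^k,\nu^k)\le2H\epsilon_\ell$. If $\epsilon_\ell\le1/k$, the claim follows.

Otherwise $2^\ell<2k$, so $\iota_\ell\le CL_k$. The numbers $1/\omega_i$ at least double from one phase to the next. Hence
$$k\le2\sum_{i\le\ell}n_i\le CHL_k^3\Big(\frac{dm}{\epsilon_\ell^2}+\frac{d^2}{\epsilon_\ell}\Big).$$
One of the two terms on the right is at least $k/2$. Solving for $\epsilon_\ell$ gives the per-episode bound, and summing over $k$ gives the regret bound. ∎

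### A.4 Proof of Theorem 5.5

We combine the hypercube instances of Zhou, Gu and Szepesvári (2021) with a division into blocks as in Chu et al. (2011). By symmetry, assume $|\mathcal A_{\max}|\ge|\mathcal A_{\min}|$. The min-player's actions will have no effect. Set
$$n=\lfloor H/4\rfloor,\qquad D=\min\{d-1,\ n\lfloor\log_2|\mathcal A_{\max}|\rfloor\},\qquad I=\lfloor(d-1)/D\rfloor,$$
$$\alpha=\tfrac17\min\big\{\sqrt{nI/K},\ 1/\sqrt{Dd}\big\}.$$
Then $n\ge H/8$, $D\ge m/32$ and $DI\ge d/4$.

**Construction.** A *label* is a pair $(i,t)$ with $1\le i\le I$ and $n+2\le t\le2n+1$. Each label has an independent uniform vector $\sigma_{i,t}\in\{\pm1\}^D$. An episode proceeds as follows.

1. Step 1 draws a uniform label.
2. In steps $2,\dots,n+1$, the max-player's actions spell a vector $x\in\{\pm1\}^D$. The state records the step, the label and the bits chosen so far.
3. The process waits until step $t$. It then enters an absorbing winning state with probability $\frac12+\alpha\langle x,\sigma_{i,t}\rangle\in[\frac14,\frac34]$, and an absorbing losing state otherwise.
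4. The winning state pays $1$ at each step $h\ge2n+2$. All other rewards are zero.

A win is thus worth $H-2n-1\ge H/4$.

**Features.** Let $p_0$ be the kernel obtained when $\alpha=0$. The first coordinate of $\phi$ is $p_0/\sqrt2$. It is followed by $I$ blocks of length $D$, padded with zeros. At a deciding state with data $(i,t,x)$, block $i$ equals $x/\sqrt{8D}$ for the winning successor and $-x/\sqrt{8D}$ for the losing one. All other block entries are zero.

For $|V|\le1$, this gives $\|\sum_{s'}\phi(s'|z)V(s')\|_2^2\le\frac12+\frac12$. Take
$$\theta_h^*=\big(\sqrt2,\ \sqrt{8D}\,\alpha\,\sigma_{1,h},\dots,\sqrt{8D}\,\alpha\,\sigma_{I,h},\ 0\big),$$
with $\sigma_{i,h}=0$ when $(i,h)$ is not a label. These parameters give valid kernels at every state and step, and they produce the dynamics above. Also $\|\theta_h^*\|_2^2\le2+8Dd\alpha^2\le4$.

**Testing bound.** Fix $k\le K$, a label and a coordinate, and flip that coordinate of the label's vector. Each earlier visit to the label contributes at most $(2\alpha)^2/(3/16)\le22\alpha^2$ to the KL divergence between the two histories. The expected number of visits is at most $K/(nI)$. So the divergence is at most $22/49$, and Pinsker's inequality bounds the total variation distance by $1/2$.

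The label of episode $k$ is independent of the past, and $x$ is chosen before any informative transition of that episode. Averaged over the prior, each coordinate of $x$ therefore differs from that of the current label's vector with probability at least $1/4$.

Each wrong coordinate loses at least $2\alpha\cdot H/4$ relative to $V^*$. The duality gap is at least this loss, so
$$\mathbb E\,\mathrm{Gap}(\pi^k,\nu^k)\ge\frac{HD\alpha}8=\frac H{56}\min\Big\{\sqrt{\frac{D\cdot DI\cdot n}{K}},\sqrt{\frac Dd}\Big\}.$$
The lower bounds on $n$, $D$ and $DI$ complete the proof. ∎

## Appendix B. Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

By scaling, assume $\eta=1$. On Euclidean space, the Hessian of $v\mapsto\cosh\|v\|$ has eigenvalues $\cosh\|v\|$ and $\sinh\|v\|/\|v\|\le\cosh\|v\|$. For $\|\xi\|\le1$ and $t\in[0,1]$, we have $\cosh\|v+t\xi\|\le e^t\cosh\|v\|$. Since $\int_0^1(1-t)e^t\,dt<1$, Taylor's formula gives
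$$\mathbb E\cosh\|v+\xi\|\le(1+\mathbb E\|\xi\|^2)\cosh\|v\|$$
for mean-zero $\xi$. Composing with a linear map extends this to our seminorms.

The seminorms decrease, so
$$\cosh\Big(\Big\|\sum_{j\le n}\xi_j\Big\|_n\Big)\exp\Big(-\sum_{j\le n}\mathbb E_{j-1}\|\xi_j\|_{j-1}^2\Big)$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $e^x/2$ with probability at least $1-2e^{-x}$. Now use $\cosh r\ge e^r/2$. ∎

### B.2 Proof of Lemma A.2

Let $A_j$ and $y_j$ be the increments (4.1) of round $j$, so that $\Lambda_j=\Lambda_{j-1}+A_j$. Put
$$t_j=\operatorname{tr}(\Lambda_{j-1}^{-1}A_j)=\min\{1,w_j(z_j)\}/\beta^2 .$$

**The sum of uncertainties.** Let $v$ be a unit vector. Since $q\ge\rho$, we have $|\langle\phi,v\rangle|/q\le\|v\|_\Lambda/\beta$. By (3.1), $v^\top J(z)v\le\|v\|_\Lambda/\beta$. Hence $\|v\|_{\Lambda_j}\le\|v\|_{\Lambda_{j-1}}+1$, and so $\Lambda_n\preceq(B^{-1}+n)^2I$.

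Also $\det\Lambda_j/\det\Lambda_{j-1}\ge1+t_j\ge e^{t_j/2}$. Therefore
$$\sum_jt_j\le4d\log(1+B\bar n)\le4d\iota,\tag{B.1}$$
which is the first claim.

**The confidence sets.** For $s'\sim\mathbb P_h(\cdot|z)$, definition (4.1) gives
$$\mathbb E\,y(z,s')=A(z)\theta_h^*,\qquad \|y(z,s')\|_{\Lambda^{-1}}\le1/\beta .\tag{B.2}$$
If in addition $\mathbb P_h(\cdot|z)\le q(\cdot|z)$, then
$$\mathbb E\,y(z,s')y(z,s')^\top\preceq A(z).\tag{B.3}$$

Let $E_j$ be the event $\|\hat\theta_j-\theta_h^*\|_{\Lambda_j}\le\beta$. On $E_j$, Cauchy–Schwarz gives $|\mathbb P_h-\langle\phi,\hat\theta_j\rangle|\le\rho$ everywhere. Together with $\mathbb P_h\ge0$, this yields $q-2\rho\le\mathbb P_h\le q$.

Apply Lemma A.1 to $\xi_j=\mathbf 1_{E_{j-1}}(y_j-A_j\theta_h^*)$ and the norms $\|\cdot\|_{\Lambda_j^{-1}}$, with $z_j$ included in $\mathcal F_{j-1}$. By (B.2) and (B.3), the increments have norm at most $2/\beta$ and conditional second moment at most $t_j$. Choose $\eta=1/(2\sqrt d)$ and $x=\iota$. By (B.1), with probability at least $1-2e^{-\iota}$,
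$$\Big\|\sum_{j\le n}\xi_j\Big\|_{\Lambda_n^{-1}}\le4\iota\sqrt d\qquad\text{for all }n.$$

The event $E_0$ always holds. If $E_0,\dots,E_{n-1}$ hold, then $\Lambda_n(\hat\theta_n-\theta_h^*)=\sum_{j\le n}\xi_j-B^{-2}\theta_h^*$. Thus $\|\hat\theta_n-\theta_h^*\|_{\Lambda_n}\le4\iota\sqrt d+1\le\beta$. By induction, every $E_n$ holds. ∎

### B.3 Proof of Lemma A.3

If $m=d$, then (4.3) shows that $\mathcal B_h$ is empty on the event of Lemma A.2. So assume $m<d$, in which case $N^H=2^m$. Primes denote held-out quantities, and $n$ is the number of rounds in the phase.

**Step 1: the two matrices are comparable.** Given the history before round $j$, the matrices $A_j$ and $A_j'$ are independent and identically distributed. Use the decreasing norms $\|M\|_j=\|\Lambda_j^{-1/2}M\Lambda_j^{-1/2}\|_F$. Since $\|A_j\|_{j-1}\le t_j\le\beta^{-2}$,
$$\|A_j-A_j'\|_{j-1}\le2\beta^{-2},\qquad \mathbb E_{j-1}\|A_j-A_j'\|_{j-1}^2\le2\beta^{-2}\,\mathbb E_{j-1}t_j .$$
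Applying (A.1) to $\beta^2t_j$ with $x=\iota$, and using (B.1), gives $\sum_j\mathbb E_{j-1}t_j\le9d\iota$. Lemma A.1 with $\eta=4\iota$ and $x=\iota$ then gives
$$\|\Lambda_n-\Lambda_n'\|_n\le72d\iota^2/\beta^2+\tfrac14\le\tfrac12 .$$
So $\Lambda_n'\succeq\Lambda_n/2$, except with probability $4e^{-\iota}$.

**Step 2: the error at a fixed point.** Let $\mathcal G$ be generated by the earlier phases, all design episodes of this phase, and the held-out points $z_1',\dots,z_n'$ at step $h$. The policies, the weights and $n$ depend only on the earlier phases and the design episodes. Given $\mathcal G$, the held-out successor states are therefore independent, with laws $\mathbb P_h(\cdot|z_j')$.

Let $\mathcal E\in\mathcal G$ be the intersection of the event of Lemma A.2 with $\{\Lambda_n'\succeq\Lambda_n/2\}$. Condition on $\mathcal G$ and assume $\mathcal E$. Fix $z$, and use the final $J$ and $w$ to define
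$$\|v\|_*=\|\Lambda_n'^{-1}v\|_{J(z)},\qquad \kappa=\operatorname{tr}(\Lambda_n'^{-1}J(z))\le2w(z)/\beta^2 .$$
Then $\|v\|_*\le\sqrt\kappa\,\|v\|_{\Lambda_n'^{-1}}$.

Put $\xi_j=y_j'-A_j'\theta_h^*$. Since $\Lambda_n'\succeq\Lambda_{j-1}/2$, (B.2) gives $\|\xi_j\|_*\le2\sqrt{2\kappa}/\beta$. Since $\sum_jA_j'\preceq\Lambda_n'$, (B.3) gives $\sum_j\mathbb E[\|\xi_j\|_*^2\mid\mathcal G]\le\kappa$.

Apply Lemma A.1 with this fixed seminorm, $x=m+2\iota\le3m\iota$ and $\eta=\sqrt{x/\kappa}$. The increment condition holds because $8x\le\beta^2$. With conditional probability at least $1-2e^{-x}$,
$$\|\tilde\theta-\theta_h^*\|_{J(z)}=\Big\|\sum_j\xi_j-B^{-2}\theta_h^*\Big\|_*\le2\sqrt{x\kappa}+\sqrt\kappa\le3\sqrt{x\kappa}.$$
Projection onto $\mathcal P_h(z)$ cannot increase the distance to $\mathbb P_h(\cdot|z)$. Hence
$$\|\tilde P_h(\cdot|z)-\mathbb P_h(\cdot|z)\|_z^2\le\|\tilde\theta-\theta_h^*\|_{J(z)}^2\le\frac{18x}{\beta^2}\,w(z)\le\frac{4m}d\,w(z).$$
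We conclude that $\Pr(\mathcal E\text{ and }z\in\mathcal B_h)\le2e^{-x}$ for each $z$.

**Step 3: all policies at once.** Let $\lambda_h$ be the true law of $z_h$ when all actions are uniform. By Step 2, $\mathbb E[\mathbf 1_{\mathcal E}\lambda_h(\mathcal B_h)]\le2e^{-m-2\iota}$. By Markov's inequality, the probability that $\mathcal E$ holds and $\lambda_h(\mathcal B_h)>e^{-m-\iota}$ is at most $2e^{-\iota}$.

Under any policy pair, the law of $z_h$ is at most $N^H\lambda_h\le e^m\lambda_h$ pointwise. This change of measure is the one used by Kearns, Mansour and Ng (1999). Adding the failure probability of Step 1 proves the lemma. ∎

### B.4 Proof of Lemma A.4

For $p\in\mathcal P(z)$, we have $q\le p+2\rho\le p+q/2+2\rho^2/q$. Thus
$$q\le2p+4\rho^2/q.\tag{B.4}$$

Let $Y_h=\mathbb E_{p'}[F\mid z_{1:h}]$ and $v_h(s')=\mathbb E_{p'}[F\mid z_{1:h},s_{h+1}=s']$, defined on all histories by backward recursion. Set $Y_{H+1}=F$. Let $\sigma_h^2$ be the variance of $v_h$ under $p_h(\cdot|z_h)$, and put
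$$e_h=\sum_{s'}(p_h-p_h')(s'|z_h)\,v_h(s').$$
Then
$$\mathbb E_p[Y_{h+1}\mid z_{1:h}]=Y_h+e_h,\qquad \mathbb E_p[Y_{h+1}^2\mid z_{1:h}]\ge\sigma_h^2+(Y_h+e_h)^2\ge Y_h^2+\sigma_h^2-2|e_h| .$$

Let $\tau$ be the first $h$ at which $\sum_{i\le h}w_i(z_i)>1$ or $z_h\in\mathcal B_h$, with $\tau=H+1$ if there is none. Put $\Gamma=\mathbb E_p\sum_{h<\tau}|e_h|$ and $\Sigma=\mathbb E_p\sum_{h<\tau}\sigma_h^2$. The event $\{h<\tau\}$ is determined by $z_{1:h}$, so telescoping gives
$$|\mathbb E_pY_\tau-\mathbb E_{p'}F|\le\Gamma,\qquad \Sigma\le\mathbb E_pY_\tau+2\Gamma.\tag{B.5}$$

For $h<\tau$, center $v_h$ at its mean under $p_h$. Cauchy–Schwarz with weights $q$, followed by (B.4), gives
$$e_h^2\le\gamma w_h(z_h)\big(2\sigma_h^2+4w_h(z_h)\big).$$
Since $\sum_{h<\tau}w_h(z_h)\le X$, a second use of Cauchy–Schwarz gives
$$\Gamma^2\le\gamma W(2\Sigma+4W)\le\gamma W(2\,\mathbb E_pY_\tau+4\Gamma+4W).$$
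Solving this inequality and using $\gamma\le4$, we obtain
$$\Gamma\le\sqrt{2\gamma W\,\mathbb E_pY_\tau}+20W.\tag{B.6}$$

We have $Y_\tau=F$ unless $\tau\le H$. The latter event has probability at most $W+\Pr_p(z_h\in\mathcal B_h\text{ for some }h)$. With $Y_\tau\le1$, (B.5) and (B.6) prove the first claim.

For the second claim take $F=X$, $\gamma=4$ and $\mathcal B_h=\emptyset$, as (4.3) permits. If $\tau\le H$, then $X=1$ on every continuation. Hence $Y_\tau=X$ always, and
$$\mathbb E_{p'}X\le W+\sqrt8\,W+20W\le24W.$$
Exchanging $p$ and $p'$ gives the other inequality. ∎

### B.5 Proof of Lemma A.5

Each $u_i$ is a concave function of $\overline W_i$, so it is concave in each policy. Hence $\overline f_\ell$ and $U$ are concave in each policy, and $\underline f_\ell$ is convex in each policy. All three are jointly continuous. The hypothesis gives
$$\overline f_\ell\le f+2U,\qquad \underline f_\ell\ge f-2U .$$

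Consider an auxiliary game. One player chooses $\pi'$ to maximize $\overline f_\ell(\pi',\frac{\nu+\nu'}2)$, and the other chooses $\nu'$ to maximize $-\underline f_\ell(\frac{\pi+\pi'}2,\nu')$.

We use the following consequence of the fixed-point theorem of Fan (1952) and Glicksberg (1952). A game has a pure equilibrium if its strategy sets are nonempty compact convex subsets of locally convex Hausdorff spaces, and each payoff is jointly continuous and concave in that player's strategy.

Let $(\pi',\nu')$ be such an equilibrium. Its two policies attain the maximum and the minimum that define $G_\ell(\tilde\pi,\tilde\nu)$. Therefore
$$G_\ell(\tilde\pi,\tilde\nu)\le f(\pi',\tilde\nu)-f(\tilde\pi,\nu')+2U(\pi',\tilde\nu)+2U(\tilde\pi,\nu').$$
When the midpoints are expanded, the terms $f(\pi',\nu')$ cancel:
$$f(\pi',\tilde\nu)-f(\tilde\pi,\nu')=\tfrac12\big[f(\pi',\nu)-f(\pi,\nu')\big]\le\tfrac12\,\mathrm{gap}(\pi,\nu).$$
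Finally, $U$ is nonnegative and concave in each argument. So $U(\pi',\tilde\nu)$ and $U(\tilde\pi,\nu')$ are each at most $2U(\tilde\pi,\tilde\nu)$. ∎

## Appendix C. Extensions to Markov Play and Arbitrary Opponents

Here we combine our estimator with extended value iteration (Jaksch, Ortner and Auer, 2010) and the equilibrium backups of Xie et al. (2020).

**Proof of Theorem 5.7.** Feed all $K$ episodes to the design estimators, with no phases or held-out data. Let $W_k$ be the true conditional expectation of $X$ in episode $k$, given the past and the initial state. By Lemma A.2 and (A.1), with probability at least $1-(2H+2)e^{-\iota}\ge1-\delta$, every confidence set contains the true kernel and (A.2) holds. Work on this event.

*Part 1.* Before each episode, set $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$, compute
$$\overline Q_h(z)=r_h(z)+\max_{p\in\mathcal P_h(z)}\langle p,\overline V_{h+1}\rangle,\qquad \underline Q_h(z)=r_h(z)+\min_{p\in\mathcal P_h(z)}\langle p,\underline V_{h+1}\rangle .$$
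The sets $\mathcal P_h(z)$ are compact in $\ell_1$, so these extrema are attained by kernels $\overline p$ and $\underline p$.

At each state choose a joint distribution $\mu_h(\cdot|s)$, with marginals $\pi_h$ and $\nu_h$, such that
$$\overline V_h(s):=\mathbb E_{\mu_h}\overline Q_h\ge\max_a\mathbb E_{b\sim\nu_h}\overline Q_h(s,a,b),\qquad \underline V_h(s):=\mathbb E_{\mu_h}\underline Q_h\le\min_b\mathbb E_{a\sim\pi_h}\underline Q_h(s,a,b).$$
This is a coarse correlated equilibrium of a finite game, so it exists. Execute $\mu$.

Backward induction gives $\max_{\pi'}V^{\pi',\nu}\le\overline V_1$ and $\min_{\nu'}V^{\pi,\nu'}\ge\underline V_1$. The numbers $\overline V_1$ and $\underline V_1$ are the values of $\mu$ under $\overline p$ and $\underline p$. By Lemma A.4 with $\gamma=4$, each differs from the true value of $\mu$ by at most
$$2H(\sqrt{8W_k}+21W_k)\le48H\sqrt{W_k}.$$
Hence $\mathrm{Gap}(\pi^k,\nu^k)\le96H\sqrt{W_k}$. Inequality (A.2) bounds the sum of squares, and Cauchy–Schwarz bounds the regret.

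*Part 2.* Use the same formula for $\overline Q_h$. Now let $\overline V_h(s)$ be the value of the matrix game $\overline Q_h(s,\cdot,\cdot)$, and play a maximin strategy $\pi_h(\cdot|s)$ of that game.

Backward induction gives $V^*\le\overline V_1\le\mathbb E_{\overline p}^{\pi,\nu}\sum_hr_h$ for every opponent policy $\nu$. By Lemma A.4, $V^*-V^{\pi^k,\nu^k}\le48H\sqrt{W_k}$. Summing with (A.2) proves the claim. ∎

One algorithm can provide both kinds of guarantee.

**Corollary C.1.** Fix the initial state and $K$. Let the max-player run Algorithm 1 with $m$ replaced by $d$, and switch to the algorithm of Theorem 5.7(2) after an abort. Each statement below holds with probability at least $1-2\delta$.

1. If the min-player follows the same version of Algorithm 1, then $\mathrm{Gap}(\pi^k,\nu^k)=\tilde O(d\sqrt{H^3/k})$ for all $k\le K$.
2. Against any opponent, $\sum_{k\le K}(V^*-V^{\pi^k,\nu^k})=\tilde O(d\sqrt{H^3K})$.

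**Proof.** With $m=d$, the sets $\mathcal B_h$ are empty on the event of Lemma A.2, whatever the value of $N$. The proof of Theorem 5.3 thus applies, and Remark 5.4 gives the first claim.

Lemma A.2 holds against any opponent, so the certificates remain valid in that case too. Before an abort, the max-player's policy in phase $\ell$ therefore guarantees $V^*-2H\epsilon_\ell$. The abort rule limits that phase to $2n_\ell$ episodes. The calculation in Appendix A.3 then bounds the loss in episode $k$ by $\tilde O(d\sqrt{H^3/k})$. Theorem 5.7(2) covers the episodes after an abort. ∎
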